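# Minimax Rates for Multi-Label Calibration Error with an Arbitrary Score Copula and a Hölder Calibration Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical $L^p$ calibration error of a multi-label classifier compares its $K$ scores with the conditional mean of the labels given all the scores. Panda and Garain (2025) estimate this conditional mean through a parametric copula and state that their estimator is unbiased and consistent. We remove the parametric model and find the best possible accuracy. The number $K\ge2$ is fixed, the scores have any copula and any continuous margins, and the conditional mean lies in a known, sufficiently large Hölder ball of order $s>0$ on the normal-score scale. If $p<2+K/s$ is not an even integer, which always covers $p=1$, the minimax risk from $N$ observations has exact order

$$N^{-s/(2s+K)}(\log N)^{-(s+K)/(2s+K)}.$$

This is faster than the rate at which the conditional mean can be estimated. It is also the order of the least worst-case bias of an estimator with values in $[0,K]$. For every other $p\ge1$ we determine the minimax exponent. Our main estimator stays consistent without smoothness. We also show that exact unbiasedness at a fixed sample size is impossible in a smooth one-parameter copula family.

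## 1 INTRODUCTION

Accurate neural networks often report unreliable probabilities (Guo et al., 2017). When these probabilities guide a diagnosis or another costly decision, their calibration has to be measured. In Multi-Label Classification (MLC), the score of one label can carry information about the others. Canonical calibration accounts for this by conditioning every label on the whole score vector $h(\mathbf x)$.

Panda and Garain (2025) estimate the calibration function $E[\mathbf y\mid h(\mathbf x)]$, with the labels made continuous, from empirical margins and a parametric copula. They then substitute it into the $L^p$ calibration error. Their Theorem 3 states that the estimated function is unbiased and consistent, given a correct copula family and conditions on derivatives and moments. It gives no risk bound for the calibration error. They leave open the removal of these conditions and the nonparametric treatment of the copula. We address both questions and prove matching lower bounds.

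**Main Observation:** Let $f$ be the gap between a label's conditional mean and its score. Fourier approximation reduces the estimation of $|f|^p$ to that of $e^{\mathrm i\omega f}$. A coarse local fit has too much bias for this purpose, and a fine fit has too much variance. We join the fits in a polynomial of a complex variable $z$, with the coarse fit at $z=0$ and the fine fit at $z=1$. The variance is controlled near $0$, while smoothness controls the mean on a disc of radius larger than $1$. A Taylor polynomial of logarithmic degree then reaches $z=1$, at a cost in variance that averaging removes.

The contributions are as follows. **1.** We give estimators of the calibration function and of the calibration error that are consistent in mean whenever the scores have continuous margins. **2.** For fixed $K\ge2$, a known Hölder ball of any order $s$, and non-even $p<2+K/s$, we find the minimax risk up to constants, with no condition on the copula of the scores. **3.** In the same model we find the minimax exponent for every other $p\ge1$. **4.** We show that the unbiasedness in the earlier theorem cannot in general be exact. In the range of contribution 2, we find the order of the least worst-case bias of a bounded estimator.

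## 2 RELATED WORK

**Copula Modeling:** Noh et al. (2013) proved pointwise root-$N$ normality of copula regression under a correct parametric model. Our rates concern a much larger model and do not improve that parametric rate. Dette et al. (2014) showed that misspecification can cause severe errors. Liu (2019) applied copula regression to MLC.

**Calibration:** Popordanoska et al. (2022) gave a consistent kernel estimator of the canonical error. Berta et al. (2026) gave a variational estimator that is a lower bound in expectation, and also noted an obstruction to unbiasedness. For binary problems, Futami and Fujisawa (2024) obtained the rate $N^{-1/3}$ under a Lipschitz condition, and Chatterjee and Barber (2026) proposed a measure based on ranks. Lee et al. (2023) found the minimax rate for testing $L^2$ calibration. Their exponent corresponds to that of Theorem 2(b) at $p=2$.

**Estimation of Norms:** The closest work concerns the one-dimensional white noise model. For Hölder balls and non-even $p$, Lepski et al. (1999) proved the upper bound $(N\log N)^{-s/(2s+1)}$ and a lower bound smaller by a power of $\log N$. For even $p$ they found the rate $N^{-s/(2s+1-1/p)}$. Han et al. (2020) proved that the first rate is exact over Besov balls with a finite integrability index. Over Hölder balls we obtain a larger logarithmic gain and show that it is optimal. We know of no published result that gives this factor. Approximating the functional and matching the moments of two priors are ideas from these papers and from Cai and Low (2011).

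Universal consistency of regression and the rate $N^{-s/(2s+K)}$ are classical (Stone, 1977, 1982). The rate $N^{-2s/K}$ for quadratic functionals under a rough design appears in Robins et al. (2008) and McClean et al. (2024). Aronow and Lopatto (2026) treat variance estimation under such designs. Extrapolation by a truncated series is a standard tool in numerical analysis (Demanet and Townsend, 2019). Our use of exchangeability to bound leverages follows Forster and Warmuth (2002).

## 3 PRELIMINARIES

Fix a classifier $h$ with $K\ge2$ labels and a real $p\ge1$. Put $U=h(\mathbf x)\in[0,1]^K$ and $Y=\mathbf y\in\{0,1\}^K$. We observe $N$ independent copies $(U_t,Y_t)$. The coordinates of $Y$ may depend on each other in any way.

**Definition 1 (Calibration error).** *With $m(u)=E[Y\mid U=u]$, let*

$$CE_p=\big(E\|m(U)-U\|_p^p\big)^{1/p}.$$

**Definition 2 (Normal scores).** *If the margins $F_l$ of $U$ are continuous, let $V=(\Phi^{-1}(F_l(U_l)))_{l\le K}$, where $\Phi$ is the standard normal CDF.*

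The law of $V$ is determined by the copula of the scores. Since $V$ determines $U$ almost surely, $m_j(U)=g_j(V)$ for some function $g_j$.

**Definition 3 (Model).** *The class $\mathcal P(s,L)$ consists of the laws with continuous score margins for which each $g_j:\mathbb R^K\to[0,1]$ can be chosen as follows. Its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.*

The copula need not have a density. If the labels are thresholded coordinates of a nonsingular Gaussian copula model, then $g_j$ is $\Phi$ composed with an affine function. Such a law belongs to $\mathcal P(s,L)$ for every $s$ and a suitable $L$.

## 4 METHODOLOGY

**Notations:** Put

$$\alpha=\frac{s}{2s+K},\qquad \beta=\frac{s}{2s+K-K/p},\qquad \kappa=\frac{s\wedge1}{2(2s+K)},\qquad \gamma=\frac{\kappa}{5p}.$$

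Let $d$ be the dimension of the space of polynomials of degree less than $s$ in $K$ variables. Constants depend only on $(s,L,K,p)$, and $N$ is assumed large in terms of these.

### 4.1 Estimating the Margins

Let $R_{tl}$ be the rank of $U_{tl}$ among $U_{1l},\dots,U_{Nl}$. We place observation $t$ at the point $\hat V_t$ with coordinates $\Phi^{-1}(R_{tl}/(N+1))$.

### 4.2 Constructing Blocks

We treat each unit cube of the integer grid in $\mathbb R^K$ separately, in rounds. A round starts with the $n$ points of the cube that have not yet been accepted. If $n<e^{\sqrt{\log N}}$, we stop. Otherwise we use a side length $\Delta$ and a block size $b\le n\Delta^K/4$, both specified below.

1. Set aside the points with $\min(R_{tl},N+1-R_{tl})\le n/(8K)$ for some $l$.
2. Cut the cube into cells of side $\Delta$. From the remaining points of each cell, form as many disjoint blocks of $b$ points as possible.
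3. Accept at least half of each block, by the rule given below. All points not accepted pass to the next round.

Steps 1 and 2 each leave out at most $n/4$ points, so every round accepts at least $n/4$. The construction does not use the labels. Arbitrary choices are made in the order of the first score, so it does not depend on the order of the observations.

### 4.3 Estimating the Calibration Function

Take

$$\Delta=\big\lceil (n/\log n)^{1/(2s+K)}\big\rceil^{-1},\quad b=\lfloor n\Delta^K/4\rfloor,\quad \delta=\Delta^s,\quad I=\lceil(2/s)\log_2\log n\rceil .$$

Fix a block $B$. For $0\le k\le I$, divide its cell into $2^{kK}$ equal subcubes. Let $H_k$ be the orthogonal projection of $\mathbb R^B$ onto the vectors that are polynomials in $\hat V_r$ of degree less than $s$ on each subcube. Let $w_k=w_{k,t}$ be row $t$ of $H_k$. We accept the $\lceil b/2\rceil$ points $t$ with the smallest values of

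$$\sum_{k=0}^I\Big(2^{-k(K+1)}\,b\,\|w_{k,t}\|_2^2+2^{-ks}\|w_{k,t}\|_1^2\Big).\tag{1}$$

To estimate $m(u)$, add $u$ to the sample with all labels zero, and run the construction with $\Delta=\lceil n^{1/(2s+K)}\rceil^{-1}$ instead. Let $\hat m_j(u)$ be the fit $\langle w_0,Y_{\cdot j}\rangle$ at the added point, clipped to $[0,1]$. If that point is never accepted, put $\hat m(u)=0$.

### 4.4 Estimating the Calibration Error

Use the first choice of $\Delta$, and put

$$\varepsilon=\delta/\log n,\qquad \sigma=\delta(\log n)^{(K+1)/s},\qquad \tau=\sigma^{p+1}/\varepsilon^p,\qquad M=\Big\lfloor\frac{\gamma\log_2n}{K+3}\Big\rfloor .$$

Fix a label $j$ and an accepted point $t\in B$. For $r\in B$ let $Z_r=Y_{rj}-U_{tj}$, and let $\hat f=\langle w_I,Z\rangle$. For complex $z$ and real $\omega$ define

$$a(z)=w_0+\sum_{k=1}^Iz^k(w_k-w_{k-1}),\qquad \Pi_\omega(z)=\prod_{r\in B}\big(1+\mathrm i\omega\,a_r(z)Z_r\big).$$

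Let $\hat e_\omega$ be the sum of the coefficients of $z^0,\dots,z^M$ in $\Pi_\omega(z)$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear throughout.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Split $|x|^p\chi(x/2)$ into

$$G(x)=|x|^p\chi(x/\tau),\qquad \Psi(x)=|x|^p\big(\chi(x/2)-\chi(x/\tau)\big).$$

Let $\tilde G(\omega)=(2\pi)^{-1}\int G(x)e^{-\mathrm i\omega x}dx$, and let $c_0$ be the constant of Lemma 2. Put

$$\Gamma=\operatorname{Re}\int\tilde G(\omega)\,\chi(2\varepsilon\omega/c_0)\,\hat e_\omega\,d\omega,\qquad T_{tj}=\Psi(\hat f)+\chi(n^\kappa\hat f)\,[\Gamma],$$

where $[\Gamma]$ is $\Gamma$ clipped to $[-n^{-\kappa},n^{-\kappa}]$. Points that are never accepted get $T_{tj}=0$. The estimator is

$$\widehat{CE}_p=\Big(\operatorname{clip}_{[0,K]}\ \frac1N\sum_{t,j}T_{tj}\Big)^{1/p}.\tag{2}$$

### 4.5 A Faster Estimator for Even $p$

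For even $p$ take

$$\Delta=\big\lfloor c_1n^{1/\max(K,\,2s+K-K/p)}\big\rfloor^{-1},\qquad b=p\lfloor n\Delta^K/(4p)\rfloor,$$

with $c_1\le1$ so small that $b\ge4p^2d$. Call $w\in\mathbb R^B$ *exact at $t$* if $\sum_rw_rq(\hat V_r)=q(\hat V_t)$ for every polynomial $q$ of degree less than $s$.

Split each block into $p$ equal parts. Accept $t$ if every part $l$ supports a vector $w^{(l)}$ that is exact at $t$ and has $\|w^{(l)}\|_2^2\le4p^2d/b$. We use a split that accepts at least half of the block, and the appendix shows that one exists. In (2) we then take $T_{tj}=\prod_{l=1}^p\langle w^{(l)},Z\rangle$.

## 5 BIAS, CONSISTENCY AND OPTIMALITY

All proofs are in the appendix. We begin with unbiasedness.

**Proposition 1.** *There is a one-parameter family of positive polynomial copula densities, with known margins, in which no estimator based on a fixed number of observations is unbiased for $CE_p$ or for $CE_p^p$. The same holds for $m_1(u)$ at almost every $u$ in the support.*

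So when the copula parameter is unknown, the unbiasedness in Theorem 3 of Panda and Garain (2025) can in general hold only asymptotically.

The three lemmas below concern a law in $\mathcal P(s,L)$, one label $j$, and one round of size $n$. Write $m_t=m_j(U_t)$ and $f_t=m_t-U_{tj}$.

**Lemma 1.** *There is an event $\mathcal E$, determined by the scores and of probability at least $1-N^{-2}$, on which every point of every block satisfies*

$$|m_t-g_j(\hat V_t)|\le\zeta_n:=C(n^{-1/2}\log^2n)^{s\wedge1}.$$

*On $\mathcal E$, for either choice of $\Delta$ in Section 4.3, every accepted point satisfies, for $0\le k\le I$,*

$$\|w_k\|_2\le C2^{k(K+1)/2}b^{-1/2},\qquad |\langle w_k,m\rangle-m_t|\le C\delta\,2^{-ks/2}.\tag{3}$$

In the next two lemmas, expectations are conditional on scores in $\mathcal E$.

**Lemma 2 (Extrapolation).** *In Section 4.4 let $\mu_r=EZ_r$ and $\bar f=E\hat f$. There are constants $c_0,\eta>0$ such that, for $|\omega|\le c_0/\varepsilon$,*

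$$\big(E|\hat e_\omega|^2\big)^{1/2}\le2n^\gamma .$$

*If also $\max_r|\mu_r|\le3n^{-\kappa}$, then $|E\hat e_\omega-e^{\mathrm i\omega\bar f}|\le Cn^{-\eta}$.*

**Lemma 3 (One round).** *Let $S$ be the set of points accepted in the round, and let $\Sigma_S=\sum_{t\in S}|f_t|^p$. Then*

$$E\Big|\sum_{t\in S}T_{tj}-\Sigma_S\Big|\le C\Big(n\varepsilon^p+(n\varepsilon^p)^{1/p}\,\Sigma_S^{1-1/p}\Big).\tag{4}$$

*Here $\varepsilon=\delta/\log n$ for Section 4.4, and $\varepsilon=\Delta^s+\zeta_n$ for Section 4.5.*

The first theorem removes the parametric and regularity assumptions from consistency.

**Theorem 1.** *(a) Fix any tuning values $s,L$. For every law with continuous score margins, the estimators of Sections 4.3 and 4.4 satisfy*

$$E\|\hat m(U)-m(U)\|_p^p\to0,\qquad E|\widehat{CE}_p-CE_p|\to0,$$

*where $U$ is independent of the sample.*

*(b) If $p<2+K/s$, then $(E\|\hat m(U)-m(U)\|_p^p)^{1/p}\le CN^{-\alpha}$ on $\mathcal P(s,L)$. For $L\ge L_0(s,K)$, no estimator of $m$ has a worst-case risk of smaller order.*

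Our main result concerns the minimax risk

$$\mathcal R_N=\inf_T\sup_{P\in\mathcal P(s,L)}E_P|T-CE_p| .$$

**Theorem 2.** *Fix $K\ge2$, $s>0$, $p\ge1$ and $L\ge L_0(s,K)$.*

*(a) If $p$ is not an even integer and $p<2+K/s$, then*

$$\mathcal R_N\asymp\frac1{\log N}\Big(\frac{\log N}{N}\Big)^{s/(2s+K)}.$$

*The least worst-case bias $\inf_T\sup_P|E_PT-CE_p|$ over estimators with values in $[0,K]$ has the same order.*

*(b) If $p$ is even and $\beta<\min(1/p,s/K)$, then $\mathcal R_N\asymp N^{-\beta}$.*

*(c) In all remaining cases, $\mathcal R_N=N^{-\min(1/p,\,s/K)+o(1)}$.*

*The upper bounds are attained by the estimator of Section 4.5 for even $p$, and by that of Section 4.4 otherwise.*

## 6 THE $L^1$ AND $L^2$ CALIBRATION ERRORS

For the two errors most used in practice, Theorems 1 and 2 give the following rates.

| Target | Smoothness | Minimax rate |
|---|---|---|
| $m$, in $L^1$ or $L^2$ | $s>0$ | $N^{-s/(2s+K)}$ |
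| $CE_1$ | $s>0$ | $N^{-s/(2s+K)}(\log N)^{-(s+K)/(2s+K)}$ |
| $CE_2$ | $s>K/4$ | $N^{-2s/(4s+K)}$ |
| $CE_2$ | $s\le K/4$ | $N^{-s/K+o(1)}$ |

Smoothness is often imposed on $m$ as a function of the raw scores. Theorem 2 holds for that model too, with an arbitrary score distribution. Use $U_t$ in place of $\hat V_t$ and omit step 1 of Section 4.2. There is then a single cube and $\zeta_n=0$. The laws in our lower bounds also belong to that model.

## 7 CONCLUSION

We have found the minimax exponent of the canonical calibration error for every $p\ge1$, under Hölder smoothness and an arbitrary copula of the scores. In cases (a) and (b) of Theorem 2 the rate is exact up to constants. In case (c) a factor $N^{o(1)}$ remains. The rates require known $s$ and $L$, a fixed number of labels, and a classifier chosen independently of the sample. Adaptation, and guarantees for use as a training loss, are left open.

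## APPENDIX

We write $x\preceq y$ when $x\le y(\log n)^C$. In every round $\log N\le\log^2n$, so $n\to\infty$ uniformly as $N\to\infty$.

### Proof of Proposition 1

Rescale the $2K$ copula coordinates to $[-1,1]$. Call them $x_1,\dots,x_K$ for the labels and $v_1,\dots,v_K$ for the scores. For $|\vartheta|<1/2$ take the density

$$1+\vartheta v_1v_2+\tfrac12x_1v_1$$

with respect to the uniform law. Put $Y_j=\mathbb 1\{x_j>0\}$ and $U_j=1/2+v_j/8$. The density is affine in $\vartheta$. Hence the expectation of any integrable estimator based on $N$ observations is a polynomial in $\vartheta$. However,

$$m_1=\frac12+\frac{v_1}{8(1+\vartheta v_1v_2)}$$

is not a polynomial when $v_1v_2\ne0$. For the continuous label $1/2+x_1$ used by Panda and Garain, the same formula holds with $6$ in place of $8$.

The other labels contribute a constant $c>0$, so

$$CE_p^p=c+|\vartheta|^pA(\vartheta),\qquad A(\vartheta)=8^{-p}E_{\rm unif}\big[|v_1^2v_2|^p(1+\vartheta v_1v_2)^{1-p}\big].$$

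The function $A$ is positive and analytic. If $p$ is not even, neither $CE_p^p$ nor $CE_p$ is infinitely differentiable at $0$. If $p$ is even, all even Taylor coefficients of $A$ are positive. Then $CE_p^p$ is not a polynomial, and so neither is $CE_p$. ∎

### Proof of Lemma 1

Let $\xi_{(k)}$ be the $k$th smallest of $N$ independent uniform variables, where $e^{\sqrt{\log N}}/(8K)\le k\le(N+1)/2$. The binomial Chernoff bound gives

$$P\Big(\Big|\frac{(N+1)\xi_{(k)}}k-1\Big|>\frac{\log N}{\sqrt k}\Big)\le2e^{-c\log^2N}.$$

Let $\mathcal E$ be the event that no such deviation occurs for the variables $F_l(U_{tl})$, in either tail and for any $l$. A union bound gives $P(\mathcal E)\ge1-N^{-2}$. Since $(\Phi^{-1})'(v)\le C/\min(v,1-v)$, on $\mathcal E$ every point that survives step 1 has $\|\hat V_t-V_t\|\le Cn^{-1/2}\log N$. This proves the first claim.

The matrix $H_k$ is block diagonal over the subcubes, and each diagonal block is a projection of rank at most $d$. So the numbers $\|w_{k,t}\|_2^2=H_k(t,t)$ sum to at most $d$ in each subcube. With Cauchy–Schwarz this gives

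$$\sum_{t\in B}\|w_{k,t}\|_2^2\le d2^{kK},\qquad \sum_{t\in B}\|w_{k,t}\|_1^2\le db .$$

The average of (1) over $B$ is therefore bounded, and at an accepted point (1) is at most twice this average. This gives the first bound in (3), and also $\|w_k\|_1\le C2^{ks/2}$.

The vector $w_k$ is supported in the subcube of $t$ and reproduces the Taylor polynomial of $g_j$ at $\hat V_t$. Hence

$$|\langle w_k,m\rangle-m_t|\le(1+\|w_k\|_1)\big(C\delta2^{-ks}+\zeta_n\big).$$

Since $K\ge2$, we have $\alpha<(s\wedge1)/2$. As $2^{Is}\le C\log^2n$, it follows that $\zeta_n\le\delta2^{-Is}$. This proves (3). ∎

### Proof of Lemma 2

Put $\rho_0=2^{-(K+3)/2}$ and $\rho_1=2^{s/4}$. Each $w_k$ sums to one, so (3) gives $|\langle w_k-w_{k-1},\mu\rangle|\le C\delta2^{-ks/2}$. The number $\langle w_0,\mu\rangle$ is real, and $b\asymp\delta^{-2}\log n$. Summing over $k$, and using $I=O(\log\log n)$, we get

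$$|\operatorname{Im}\langle a(z),\mu\rangle|\le C_1\delta\quad\text{and}\quad\|a(z)\|_2\preceq\delta\qquad(|z|\le\rho_1),\tag{5}$$

$$\|a(z)\|_2^2\le C_1\delta^2/\log n\qquad(|z|\le\rho_0).\tag{6}$$

The choice of $M$ gives $\rho_0^{-M}\le n^{\gamma/2}$ and $\rho_1^{-M}\le Cn^{-\gamma'}$, where $\gamma'=s\gamma/(4K+12)$. Choose $c_0\le1$ with $3C_1c_0\le\min(\gamma,\gamma')$. Note that $|\omega|\delta\le c_0\log n$.

*Second moment.* Since $|Z_r|\le1$,

$$E|1+\mathrm i\omega a_rZ_r|^2\le1-2\omega\mu_r\operatorname{Im}a_r+\omega^2|a_r|^2 .$$

By independence, (5) and (6), for $|z|=\rho_0$,

$$E|\Pi_\omega(z)|^2\le\exp\big(2C_1|\omega|\delta+C_1\omega^2\delta^2/\log n\big)\le n^{3C_1c_0}\le n^\gamma .$$

By Cauchy's formula and Minkowski's inequality, the coefficient of $z^k$ has $L^2$ norm at most $\rho_0^{-k}n^{\gamma/2}$. Summing over $k\le M$ gives the bound $2n^\gamma$.

*Mean.* We have $E\Pi_\omega(z)=\prod_r(1+\mathrm i\omega a_r(z)\mu_r)$. For $|z|\le\rho_1$, the hypothesis on $\mu$ and (5) give $\sum_r|\omega a_r(z)\mu_r|^2\preceq n^{-2\kappa}$. Expanding the logarithm of each factor,

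$$E\Pi_\omega(z)=\exp\big(\mathrm i\omega\langle a(z),\mu\rangle+O(n^{-\kappa})\big).$$

At $z=1$ this equals $e^{\mathrm i\omega\bar f}+O(n^{-\kappa})$, because $a(1)=w_I$. On $|z|=\rho_1$ its modulus is at most $2n^{C_1c_0}$. Cauchy's estimate for the coefficients above degree $M$ now gives

$$|E\hat e_\omega-E\Pi_\omega(1)|\le C\rho_1^{-M}n^{C_1c_0}\le Cn^{-2\gamma'/3}.\qquad∎$$

### Proof of Lemma 3

Put $e_t=\varepsilon^p+\varepsilon|f_t|^{p-1}$, and let $e$ be the expression in parentheses on the right of (4). Hölder's inequality gives $\sum_{t\in S}e_t\le e$. It suffices to show that $|ET_{tj}-|f_t|^p|\le Ce_t$ and that $\sum_{t\in S}T_{tj}$ has standard deviation at most $Ce$.

**The estimator of Section 4.4.** By (3), $|\bar f-f_t|\le C\varepsilon$ and $\|w_I\|_2\le C\sigma$. Hoeffding's inequality gives $E|\hat f-\bar f|^q\le C_q\sigma^q$ for every $q>0$. Each of $\Delta^{s\wedge1}$, $\zeta_n$, $\varepsilon$, $\sigma$ and $\tau$ is $\preceq n^{-2\kappa}$.

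*The smooth part.* We have $|\Psi'(x)|\le C|x|^{p-1}$ and $|\Psi''(x)|\le C|x|^{p-1}/\tau$. Taylor's theorem and the definition of $\tau$ give

$$|E\Psi(\hat f)-\Psi(\bar f)|\le C\tau^{-1}\big(\sigma^2|\bar f|^{p-1}+\sigma^{p+1}\big)\le Ce_t,$$

$$\operatorname{sd}\Psi(\hat f)\le C\big(\sigma|\bar f|^{p-1}+\sigma^p\big)\preceq e_t.$$

*The part near zero.* Let

$$G^\circ(x)=\int\tilde G(\omega)\chi(2\varepsilon\omega/c_0)e^{\mathrm i\omega x}d\omega .$$

This is the convolution of $G$ with a Schwartz kernel of width of order $\varepsilon$. The kernel has integral one, and all its moments of positive order vanish. By scaling, the Hölder seminorm of order $p$ of $G$ is finite and does not depend on $\tau$. So Taylor's theorem gives $\|G-G^\circ\|_\infty\le C\varepsilon^p$. Also,

$$\int_{|\omega|\le c_0/\varepsilon}|\tilde G(\omega)|\,d\omega\le C\tau^{p+1}/\varepsilon\preceq\varepsilon^p .$$

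Lemma 2 therefore gives $\|\Gamma\|_{L^2}\le n^{2\gamma}\varepsilon^p$. If $\chi(n^\kappa\bar f)\ne0$, then

$$|\mu_r|\le|m_r-m_t|+|f_t|\le C\Delta^{s\wedge1}+2\zeta_n+2n^{-\kappa}+C\varepsilon\le3n^{-\kappa}.$$

In that case Lemma 2 also gives $|E\Gamma-G(\bar f)|\le C\varepsilon^p$. Since $2\tau\le n^{-\kappa}$, we always have $\chi(n^\kappa\bar f)G(\bar f)=G(\bar f)$. So in all cases

$$|\chi(n^\kappa\bar f)E\Gamma-G(\bar f)|\le C\varepsilon^p.$$

Because $4\gamma<\kappa$, the clipping and the random cutoff have a small effect:

$$E|\Gamma-[\Gamma]|\le n^\kappa E\Gamma^2\le\varepsilon^p,$$

$$E\big|\big(\chi(n^\kappa\hat f)-\chi(n^\kappa\bar f)\big)[\Gamma]\big|\le Cn^{\kappa+2\gamma}\sigma\varepsilon^p\le\varepsilon^p.$$

Finally, $\Psi(\bar f)+G(\bar f)=|\bar f|^p=|f_t|^p+O(e_t)$. This proves the bias bound. We have also shown that $\operatorname{sd}T_{tj}\le Cn^{2\gamma}e_t$.

*Averaging.* Let $e_B=\sum_{t\in B\cap S}e_t$. Hölder's inequality gives $e_B\le(b/n)^{1/p}e$, and $b/n\le n^{-3\kappa}$. Different blocks of the round are independent, so

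$$\operatorname{sd}\sum_{t\in S}T_{tj}\le Cn^{2\gamma}\Big(\max_Be_B\sum_Be_B\Big)^{1/2}\le Cn^{2\gamma-3\kappa/(2p)}e\le Ce .$$

**The estimator of Section 4.5.** We first show that a suitable split exists. Choose a split $B_1,\dots,B_p$ and a point $t\in B$ uniformly and independently. Let $\ell_l$ be the diagonal entry at $t$ of the projection onto polynomials of degree less than $s$ on $B_l\cup\{t\}$. Given that set, $t$ is uniform in it, so $E\ell_l\le pd/b$. With probability at least $1/2$, all the $\ell_l$ are at most $2p^2d/b\le1/2$. Hence for some split this holds at half of the points or more.

If $t\in B_l$, let $w^{(l)}$ be row $t$ of the projection. Otherwise delete entry $t$ from that row and divide by $1-\ell_l$. In both cases $w^{(l)}$ is exact at $t$ and $\|w^{(l)}\|_2^2\le2\ell_l$, as required.

At any accepted point, Cauchy–Schwarz gives $\|w^{(l)}\|_1\le C$. So the $p$ factors of $T_{tj}$ are independent, with means $f_t+O(\varepsilon)$ and variances $O(1/b)$. This gives the bias bound.

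Since $\min(\beta,s/K)\le(s\wedge1)/2$, we have $\zeta_n\preceq\Delta^s$. Moreover $b\Delta^{2s}\le n\Delta^{2s+K}$ tends to zero polynomially. Thus $\varepsilon\le b^{-1/2}$, and

$$\operatorname{sd}T_{tj}\le C\big(b^{-p/2}+b^{-1/2}|f_t|^{p-1}\big).$$

There are at most $n/b$ independent blocks. Use Hölder's inequality within each block and $2(1-1/p)\ge1$ across blocks. This gives

$$\operatorname{sd}\sum_{t\in S}T_{tj}\le C\Big(\sqrt{n/b}\;b^{1-p/2}+b^{1/p-1/2}\Sigma_S^{1-1/p}\Big)\le C\Big(nv^p+n^{1/p}v\,\Sigma_S^{1-1/p}\Big),$$

where $v=b^{-1/2}(b/n)^{1/(2p)}$. Since $n\Delta^{2s+K-K/p}\ge1$, we have $v\le C\Delta^s\le C\varepsilon$. ∎

### Summing over the Rounds

Let $N_Q$ be the number of points in the unit cube $Q$. In each coordinate, at most $2(N+1)\Phi(-x)$ points have $|\hat V_{tl}|\ge x$. Hence $N_Q\le CN\exp(-c\operatorname{dist}(0,Q)^2)$. Within a cube, each round has at most $3/4$ of the size of the previous one. So for every $\eta>0$,

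$$\sum_{\text{rounds}}(n/N)^\eta\le C_\eta .\tag{7}$$

There are at most $(\log N)^C$ nonempty cubes and rounds. At most $N^{o(1)}$ points are never accepted. All these bounds are deterministic.

### Two Families for the Lower Bounds

Tile $[1/4,3/4]^K$ with $D=(2\Delta)^{-K}$ cubes $A$ of side $\Delta$. In the lower bounds we put $\delta=\Delta^s/8$. Let $\phi$ be a product of $K$ smooth functions, each with integral zero and compact support in $(0,1)$, such that $0<\|\phi\|_\infty\le1/2$. Let $\phi_A$ be its rescaled copy on $A$.

The labels are independent given $U$, and $m_j(u)=u_j$ for $j\ge2$. For $\xi\in[-1,1]^D$ define:

- **Family I.** $U$ is uniform, and $m_1=u_1+\delta\sum_A\xi_A\phi_A$.
- **Family II.** $U$ has density $1+\sum_A\xi_A\phi_A$, and $m_1=u_1+\delta\sum_A\phi_A/(1+\xi_A\phi_A)$.

Since $K\ge2$, all score margins are uniform. The bumps have disjoint supports and height $O(\Delta^s)$, and $\Phi$ has bounded derivatives. So both families lie in $\mathcal P(s,L_0)$ for some $L_0(s,K)$. In both,

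$$CE_p=\delta\Big(\frac{2^{-K}}D\sum_A\Lambda(\xi_A)\Big)^{1/p},\tag{8}$$

with $\Lambda(x)=|x|^p\int|\phi|^p$ in Family I and $\Lambda(x)=\int|\phi|^p(1+x\phi)^{1-p}$ in Family II.

In both families the joint density is affine in $\xi$, so

$$dP_\xi/dP_0=1+\sum_A\xi_Aq_A .$$

Here $q_A$ vanishes unless $U\in A$, and $E_0q_A=0$. Put $\lambda=N\max_AE_0q_A^2$. On the cubes, $m_1\in[1/8,7/8]$. Hence $\lambda\le CN\Delta^{2s+K}$ in Family I and $\lambda\le CN\Delta^K$ in Family II.

### Proof of Theorem 1

Restoring the true labels of the added point changes $\hat m_j(U)$ by at most $H_0(t,t)\le C/b$. With the true labels, the $N+1$ points are exchangeable. So it suffices to bound the average error at the sample points.

**(b)** By (3) and Hoeffding's inequality, the error at an accepted point has $p$th moment at most $C(\delta^p+b^{-p/2})\le Cn^{-p\alpha}$. Since $p\alpha<1$, (7) bounds the average by $CN^{-p\alpha}$. The points never accepted and the complement of $\mathcal E$ contribute less.

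For the lower bound use Family I with $\xi_A=\pm1$ and $\Delta\asymp N^{-1/(2s+K)}$. Two sign vectors that differ in one place give sample laws at bounded Kullback–Leibler divergence. Their functions $m_1$ differ by $c\delta/D$ in $L^1$, on the corresponding cube. Assouad's lemma gives risk at least $c\delta\asymp N^{-\alpha}$.

**(a)** Fix $j$ and $\eta>0$. Choose a smooth, compactly supported $g^\circ:\mathbb R^K\to[0,1]$ with $E(m_j(U)-g^\circ(V))^2\le\eta$. Put $x_t=m_t-g^\circ(V_t)$. For $k\in\{0,I\}$, the error $\langle w_k,Y_{\cdot j}\rangle-m_t$ is the sum of a noise term, the bias for $g^\circ$, and $(H_kx-x)_t$.

The event $\mathcal E$ and the bounds on the weights do not use smoothness. So Lemma 1, applied to $g^\circ$, shows that on $\mathcal E$ the first two terms tend to zero in mean square, uniformly over accepted points.

The squares of the third term sum over a block to at most $\sum_{r\in B}x_r^2$. The first $q$ rounds of all cubes therefore contribute at most $q\sum_tx_t^2$. The later rounds contribute at most $4(3/4)^qN$. Let $N\to\infty$, then $\eta\to0$, and then $q\to\infty$. The average squared error tends to zero. Since $\hat m$ is bounded, its claim follows for every $p$.

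For $\widehat{CE}_p$, note that $T_{tj}$ differs from $|\hat f|^p\chi(\hat f/2)$ by at most $(2\tau)^p+n^{-\kappa}$. The function $|x|^p\chi(x/2)$ is Lipschitz. Hence $N^{-1}\sum_tE\big|T_{tj}-|f_t|^p\big|\to0$, and the law of large numbers completes the proof. ∎

### Proof of Theorem 2: Upper Bounds

For fixed $x\ge0$, $w>0$ and random $\hat x\ge0$,

$$E|\hat x-x|\le C(w+w^{1/p}x^{1-1/p})\ \Longrightarrow\ E|\hat x^{1/p}-x^{1/p}|\le C'w^{1/p}.\tag{9}$$

If $x\le w$, use $|\hat x^{1/p}-x^{1/p}|\le|\hat x-x|^{1/p}$ and Jensen's inequality. Otherwise use $|\hat x^{1/p}-x^{1/p}|\le|\hat x-x|/x^{1-1/p}$.

Let $\theta_N=N^{-1}\sum_t\|m(U_t)-U_t\|_p^p$. Let $W$ be $\sum_{\text{rounds}}n\varepsilon^p$ plus the number of points never accepted. Sum (4) over rounds and labels with the triangle inequality, which needs no independence. Hölder's inequality and (9) then show that, on $\mathcal E$,

$$E\big[\,|\widehat{CE}_p-\theta_N^{1/p}|\ \big|\ U_1,\dots,U_N\big]\le C(W/N)^{1/p}.$$

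With $\theta=CE_p^p\le K$, we have $E|\theta_N-\theta|\le\sqrt{K\theta/N}$. This satisfies the hypothesis of (9) with $w=N^{-\min(1,p/2)}$. Therefore

$$E|\widehat{CE}_p-CE_p|\le C\,E(W/N)^{1/p}+CN^{-1/\max(p,2)}.\tag{10}$$

Write $\varepsilon_n$ for the value of $\varepsilon$ in a round of size $n$. In case (a), $\varepsilon_n\asymp n^{-\alpha}(\log n)^{\alpha-1}$ and $p\alpha<1$. In case (b), $\beta<(s\wedge1)/2$, so $\varepsilon_n\asymp n^{-\beta}$, and $p\beta<1$. In both cases

$$n\varepsilon_n^p\le C(n/N)^\eta N\varepsilon_N^p$$

for some $\eta>0$. By (7), $W\le CN\varepsilon_N^p$. The last term of (10) is of smaller order.

In case (c), $\varepsilon_n\preceq n^{-\varrho}$, where $\varrho=\min(\beta,s/K)$ for even $p$ and $\varrho=\alpha$ otherwise. So $W\le N^{o(1)}\max(1,N^{1-p\varrho})$. As $\varrho<1/2$, (10) gives the exponent $\min(\varrho,1/p)$. In this case it equals $\min(1/p,s/K)$. ∎

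### Proof of Theorem 2: Lower Bounds

**Two mixtures.** Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ with equal moments up to order $J$. Replace each by its equal mixture with the point mass at $0$. This preserves the matching and halves the difference between their integrals of $\Lambda$. Let $\bar P_i$ be the law of the sample when the $\xi_A$ are independent with law $\nu_i$. We claim that, in either family,

$$\mathrm{KL}(\bar P_1\|\bar P_0)\le8D\sum_{k>J}\lambda^k/k! .\tag{11}$$

Condition on which cube, if any, contains each observation. This information has the same law for all $\xi$, and given it the cubes are independent. Suppose $A$ holds $n_A$ observations. Their likelihood ratio against $P_0$ is

$$L_i=\sum_k\Big(\int x^kd\nu_i\Big)Q_k,$$

where $Q_k$ is the $k$th elementary symmetric polynomial in their values of $q_A$. Under $P_0$ the $Q_k$ are orthogonal, with second moments $\binom{n_A}k(E_0q_A^2/P_0(A))^k$.

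The atom at zero gives $L_0\ge1/2$. So the divergence for this cube is at most $2E_0(L_1-L_0)^2\le8\sum_{k>J}E_0Q_k^2$. Since $E\binom{n_A}k=\binom NkP_0(A)^k$, (11) follows.

**Non-even $p$.** There is a real Schwartz function $\psi$ whose Fourier transform vanishes on $[-1,1]$ and for which $\int|x|^p\psi(x)dx\ne0$. Otherwise the tempered distribution $|x|^p$ would have a compactly supported Fourier transform, and so would be smooth. Since $\int\psi=0$, we can scale $\psi$ so that $\psi_+$ and $\psi_-$ are probability densities.

Let $\nu_0,\nu_1$ be their images under $x\mapsto\sin(x/J)$, mixed with the point mass as above. For $k\le J$, the function $\sin^k(x/J)$ has frequencies in $[-1,1]$. So the moments match up to order $J$.

Use Family I with $\Delta\asymp(\log N/N)^{1/(2s+K)}$, so that $\lambda\le C\log N$. Take $J=\lceil C_2\log N\rceil$ with $C_2$ large. By (11) and Pinsker's inequality, $\mathrm{TV}(\bar P_0,\bar P_1)\le1/N$.

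We have $|J\sin(x/J)|\le|x|$ and $J\sin(x/J)\to x$. By (8), dominated convergence and Chebyshev's inequality, $(J/\delta)CE_p$ converges in $L^1$ to two different constants under the two priors. Its prior means therefore differ, and those of $CE_p$ differ by at least $c\delta/J$.

The means of a $[0,K]$-valued estimator under $\bar P_0$ and $\bar P_1$ differ by at most $K/N$. So its worst-case bias is at least

$$c\,\delta/J\asymp N^{-\alpha}(\log N)^{\alpha-1}.$$

Clipping to $[0,K]$ does not increase risk, and risk is at least the absolute bias. Together with the upper bound, this proves both claims in (a).

**Even $p$.** If a continuous function $\Lambda$ is not a polynomial of degree at most $J$, the Hahn–Banach and Riesz theorems give a signed measure that annihilates those polynomials but not $\Lambda$. Its normalized positive and negative parts are priors with matching moments and different means of $\Lambda$.

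For fixed $J$ and $D\to\infty$, (8) shows that $CE_p/\delta$ converges in probability to different constants under these priors. Whenever the bound (11) is at most $1/8$, the total variation is at most $1/4$, and hence $\mathcal R_N\ge c\delta$. We apply this twice.

- In Family I take $J=p-1$, and let $N\Delta^{2s+K-K/p}$ tend to a small positive constant. Then $D\lambda^p$ is small and $\lambda\le1$. This gives $\mathcal R_N\ge cN^{-\beta}$ and proves (b).
- In Family II all even Taylor coefficients of $\Lambda$ are positive, so every $J$ is allowed. Given $\eta>0$, take $\Delta\asymp N^{-(1+\eta)/K}$. Then $\lambda\le CN^{-\eta}$, and (11) tends to zero for a large fixed $J$. Hence $\mathcal R_N\ge c_\eta N^{-(1+\eta)s/K}$.

**Every $p$.** With probability $1-1/(4N)$ let $U$ be uniform on $[0,1/2]^K\cup[1/2,1]^K$. Otherwise let it be uniform on $[0,1]^K$. The margins are uniform. Compare $m(u)=u$ with the law obtained by adding to $m_1$ a fixed small smooth bump supported in $[1/4,1/3]\times[2/3,3/4]^{K-1}$.

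The two sample laws are at total variation distance at most $1/4$. Their calibration errors are $0$ and $cN^{-1/p}$. So $\mathcal R_N\ge cN^{-1/p}$.

For even $p$, this bound and the one from Family II prove (c). For non-even $p\ge2+K/s$ we have $\min(1/p,s/K)=1/p$, so this bound alone proves (c). ∎
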